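# Recourse Bandits When Patients Choose for Themselves: Near-Minimax Regret for Linear Outcomes under Private Preferences and Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recourse bandit recommends a treatment together with a change in the patient's mutable features. The original formulation assumes that the learner knows which changes are feasible and that adherence says nothing about prognosis. We remove both assumptions for outcomes that are linear in $d$ bounded features up to an arbitrary bounded baseline. The learner posts a linear score, the patient adopts the plan with the highest score net of cost, and the learner records the adopted features and the outcome. Feasible plans, costs, and baselines are hidden and may be related in any way. Regret is the loss in outcome net of cost, relative to posting the true effects.

For every patient sequence fixed in advance and every horizon $T\ge d^2$, we give a polynomial-time algorithm with expected regret $O(d\sqrt T\log^4(eT))$. Up to logarithms, this is the minimax rate of an ordinary linear bandit with known actions and no confounding. No coverage, stationarity, or instrument-strength condition is needed. When patients can depend on the past, the minimax rate is $\widetilde\Theta(d^{3/2}\sqrt T)$ for $T\ge d^3$. Our algorithm for that case also accepts inexact plans, such as those drafted by a language model, at a cost of twice their total error.

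## 1. Introduction

Care for a chronic disease combines a prescription with changes that the patient must carry out, such as diet and exercise. Cao, Gao, Keyvanshokooh, and Ma (2026) model this as a *recourse bandit*. Their learner selects a treatment, moves the patient's mutable features within a known ball, and estimates the effects by regression. They allow bounded deviations from the recommendation, and they name richer patient behavior, recourse cost, and patient preference as open directions.

Two facts make these directions difficult. First, what a patient can do, and with how much effort, is largely private. Second, patients who adopt a change differ from those who do not. In the Coronary Drug Project (1980), patients who took their *placebo* faithfully had markedly lower mortality than those who did not. A regression credits such differences to the behavior. The same problem arises when a large language model (LLM) drafts the plan from clinical notes that the statistical model never sees.

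Each difficulty has a remedy when it occurs alone. If the options are hidden, the learner can post a sampled parameter and let the patient optimize it, as in Thompson sampling. If outcomes are confounded, the learner can randomize among the options and center their features. Neither remedy survives the other difficulty: the first relies on regression, and the second requires seeing the options. The learner can use its own randomization as an instrumental variable, but the patients determine the strength of that instrument. It may vanish in some directions and change at any time.

This paper therefore asks *whether a learner that sees neither the options, the preferences, nor the prognosis of self-selecting patients can guide them at the regret rate of an ordinary linear bandit.*

### 1.1. Main Contributions and Results

For linear outcomes and a patient sequence fixed in advance, the answer is yes up to logarithms. All our bounds concern expected regret with bounded features, parameters, and baselines.

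1. **Self-Selected Recourse.** We formulate a problem in which the learner posts a score and each patient weighs it against private costs on a private menu. The benchmark is what each patient would choose if told the true effects.

2. **Optimal Regret for Fixed Populations.** Our main result is the Cohort-Based Instrumented Recourse Algorithm (CIRA). For $T\ge d^2$, it has regret $O(d\sqrt T\log^4(eT))$ on every fixed sequence of exactly optimizing patients (Theorem 2). The effects need not be identifiable. The proof rests on an estimator that exploits the symmetry of an optimizing patient's response (Lemma 3) and on a bound for products of random matrices (Lemma 4).

3. **Adaptive Populations and Inexact Plans.** A simpler algorithm, Instrumented Recourse Sampling (IRS), has regret $\widetilde O(d^{3/2}\sqrt T)$ plus twice the total optimization error of the plans, for $T\ge d^2$ (Theorem 1). Here patients may depend on the past, and the error need not be known.

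4. **Lower Bounds.** The first rate is tight for $T\ge d^2$ and the second for $T\ge d^3$, up to logarithms (Theorem 3). With $K$ treatments that each have $d_0$ parameters, the rate for fixed populations is $\widetilde\Theta(Kd_0\sqrt T)$ once $T\ge(Kd_0)^3$. This exceeds the rate of Cao et al. (2026) by a factor $\sqrt K$. If adopted features are not recorded, regret can stay linear for exponentially many rounds (Proposition 2).

### 1.2. Literature Review

Three lines of research are closest to ours.

**Recourse and Strategic Agents.** Cao et al. (2026) prove regret $\widetilde O(d_0\sqrt{KT})$ for generalized linear outcomes. Their non-compliance results assume mean-zero noise given the realized features, and their adversarial case uses a coverage condition. Shavit et al. (2020) and Bechavod et al. (2021) learn from agents who best respond to a linear rule. Harris et al. (2022) observe that such a rule is an instrument, an idea we use. They study estimation with i.i.d. agents and quadratic costs. We study cumulative regret with arbitrary menus and costs.

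**Bandits with Confounding.** Greenewald et al. (2017) and Krishnamurthy et al. (2018) allow an arbitrary baseline. The latter obtain regret $\widetilde O(d\sqrt T)$ when the learner sees the action set and chooses the action. Kallus (2018) treats recommendations as instruments for finitely many arms, with regret bounds under an invertible compliance matrix. Ngo et al. (2021) consider i.i.d. private types and also make compliance incentive compatible, which we do not attempt. We know of no earlier sublinear bound that allows hidden, arbitrarily changing menus together with arbitrary baselines.

**Randomized Exploration.** Linear Thompson sampling has regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal 2013). We follow Abeille and Lazaric (2017) in analyzing it through the convex optimal-value function. Abeille et al. (2025) obtain $\widetilde O(d\sqrt T)$ on smooth, strongly convex action sets, and Gopalan (2026) obtains $O(d\sqrt T)$ on compact action sets with one optimization call per round. These results assume unconfounded rewards. Our cohorts adapt the data layering of Auer (2002) and Chu et al. (2011); see also Immorlica et al. (2020). Shrinking a Gaussian perturbation according to a smoothed Hessian is an idea from bandit convex optimization (Lattimore and György 2023).

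## 2. Instrumented Recourse Sampling

This section defines the problem and gives a first algorithm.

We write $\|\cdot\|$ for the Euclidean or operator norm and set $\Lambda=\log(eT)$. The letters $C$ and $c$ denote positive universal constants. The horizon is known, and **we assume $T\ge d^2$ throughout**.

### 2.1. Self-Selected Recourse Problem

**Patients.** The unknown effects are $\theta^\star\in\mathbb R^d$, with $\|\theta^\star\|\le1$. Patient $t$ has three hidden attributes:

- a nonempty compact *menu* $\mathcal X_t$ in the unit ball, containing the feature vectors of the feasible plans;
- a lower semicontinuous *cost* $c_t:\mathcal X_t\to\mathbb R$;
- a *baseline* $b_t\in[-1,1]$.

**Interaction.** The learner posts a score $w_t\in\mathbb R^d$, and the patient adopts a plan $x_t\in\mathcal X_t$. Define
$$
h_t(w)=\max_{x\in\mathcal X_t}\{\langle w,x\rangle-c_t(x)\},\qquad
\eta_t=h_t(w_t)-\langle w_t,x_t\rangle+c_t(x_t).
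$$
Responses are *exact* if $\eta_t=0$ for all $t$. The score can be read as a forecast that the patient trusts or as an incentive payment. The learner observes only $x_t$ and
$$
y_t=\langle\theta^\star,x_t\rangle+b_t+\xi_t .
$$
The noise $\xi_t$ is mean-zero and 1-sub-Gaussian given everything up to and including $x_t$.

**Populations.** In an *adaptive* population, $(\mathcal X_t,c_t,b_t)$ may depend on $\theta^\star$ and on everything before round $t$, but not on the learner's randomness in round $t$.

In a *fixed* population, the whole sequence is chosen in advance, possibly depending on $\theta^\star$. Its noise has the form $\xi_t=\xi_t(x_t,\omega_t)$, where the seeds $\omega_t$ are independent of each other and of the learner's randomness. Conditioning extends our upper bounds to any random sequence drawn independently of the learner and the seeds. This includes logit and other random-utility behavior, with the taste shocks counted in $c_t$.

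**Definition 1 (Welfare Regret).** Let $\Delta_t=h_t(\theta^\star)-\langle\theta^\star,x_t\rangle+c_t(x_t)\ge0$. Then $\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta_t$.

The linear model of Cao et al. (2026) has $c_t=0$, $b_t=0$, and a known menu of vectors $\mathbf e_a\otimes z$. Here $a$ is one of $K$ treatments, $z\in\mathbb R^{d_0}$ ranges over the recourse ball, and $d=Kd_0$. In our model, a patient who cannot change has a one-point menu, and a patient who prefers small changes has a cost that grows with distance.

**Example 1 (Healthy Adherers).** Let $d=1$ and $\theta^\star=-1/4$, with no costs. Odd patients have menu $\{1\}$ and baseline $1$. Even patients have menu $\{0,1\}$ and baseline $0$. Whatever is posted, at least half of those seen at $x=1$ are odd. Their long-run mean outcome is therefore at least $1/4$, against $0$ at $x=0$. Least squares reports that a harmful behavior is beneficial, and each even patient who receives a positive score loses $1/4$.

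Fix a plan $x_t^\star$ attaining $h_t(\theta^\star)$, and put
$$
\phi_t(z)=h_t(\theta^\star+z)-h_t(\theta^\star)-\langle z,x_t^\star\rangle .
$$
The next lemma splits the score into the truth, an estimation error $e$, and a deliberate perturbation $g$.

**Lemma 1 (One-Step Inequality).** *The function $\phi_t$ is convex, nonnegative, and 2-Lipschitz, with $\phi_t(0)=0$. If $w_t=\theta^\star+e+g$, then*
$$
\Delta_t+4\phi_t(g/2)\le 2\langle g,x_t-x_t^\star\rangle+\phi_t(2e)+\phi_t(-2e)+2\eta_t. \tag{1}
$$

An algorithm thus has two tasks. Its perturbation must be wide enough for the term on the left to absorb the error terms on the right. It must also keep $\sum_t\langle g_t,x_t\rangle$ small.

### 2.2. The IRS Algorithm

IRS uses one random vector both to perturb the score and as an instrument.

> **Algorithm 1: Instrumented Recourse Sampling (IRS)**
>
> Set $\lambda=2\sqrt{T/d}$, $\beta=2400\Lambda\sqrt{dT}$, and $N=\lceil5d\Lambda\rceil$. Initialize $M=\lambda I$ and $v=0$. In each round $t$:
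>
> 1. Draw $U_t$ uniformly from the unit sphere and post $w_t=M^{-1}(v+\beta U_t)$.
> 2. Observe $(x_t,y_t)$. Set $M\leftarrow M+U_tx_t^\top$ and $v\leftarrow v+U_ty_t$.
> 3. *Repair.* If the least singular value of $M$ is below $\lambda$, let $a,a'$ be its left and right singular vectors. Draw a fair sign $\varepsilon$ and set $M\leftarrow M+3\lambda\varepsilon\,aa'^\top$.
> 4. After $N$ repairs since the last initialization, initialize again.

The center $M^{-1}v$ is a regularized instrumental-variable estimate. Its residual $v-M\theta^\star$ stays small however weak the instrument is, which is the principle behind the test of Anderson and Rubin (1949).

Let $M_t$ be the matrix used in round $t$. It is not symmetric, so the elliptical potential lemma does not apply. The following replacement holds on every sample path.

**Lemma 2 (Determinant Potential).** *We have $\|M_t^{-1}\|\le1/\lambda$ for all $t$, and*
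$$
\sum_{t=1}^T\langle x_t,M_t^{-1}U_t\rangle\le3d\Lambda .
$$

This lemma explains why no condition on instrument strength is needed. A perturbation costs welfare only to the extent that patients respond to it, and the same response increases $|\det M|$.

### 2.3. Theoretical Performance Guarantees for IRS

**Theorem 1 (Regret of IRS).** *For every adaptive population and every response behavior,*
$$
\mathsf{Regret}(T)\le Cd^{3/2}\sqrt T\,\Lambda^2+2\,\mathbb E\sum_{t=1}^T\eta_t .
$$

Theorem 1 supports a division of labor between a bandit and an LLM. The LLM reads the patient's notes and drafts a feasible plan for the posted score, while the bandit learns the effects. The LLM needs to be accurate only about the optimization problem it is given. It need not know $\theta^\star$, and it may use prognostic information that the bandit cannot see.

## 3. Cohort-Based Instrumented Recourse Algorithm (CIRA)

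**Motivation.** IRS guards against a patient whose menu is aligned with the current estimation error. A fixed population cannot observe that error. It should therefore be enough for the perturbation to dominate the error in distribution, which would save a factor $\sqrt d$.

**Technical Challenges.** There are three obstacles.

First, an estimate must not influence the patients from whom it learns. We assign patients to random cohorts and center each cohort's scores at the next cohort's estimate.

Second, the natural estimate of the patients' response is too noisy. Suppose $n$ patients all have menu $\{\mathbf e_1\}$ and the instruments $Z_t$ are standard Gaussian. Nobody responds, yet $\sum_t Z_tx_t^\top$ has norm about $\sqrt{dn}$. We need accuracy about $\sqrt n$. The mean response of an optimizing patient is a symmetric matrix, as in consumer theory, so each off-diagonal entry has two unbiased estimates. Choosing between them adaptively removes the factor $\sqrt d$.

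Third, the estimation error evolves through a product of dependent, noncommuting matrices. We must control this product through the norm of the sum of their squared increments. The sum of the squared norms can be $d$ times larger.

### 3.1. The CIRA Algorithm

For $W\succ0$ and vectors $z,x$, let $\mathcal S_W(z,x)$ be the unique symmetric solution $S$ of
$$
WS+SW=Wzx^\top+xz^\top W .
$$
In an orthonormal eigenbasis of $W$, with eigenvalues $W_i$,
$$
S_{ik}=\frac{W_iz_ix_k+W_kz_kx_i}{W_i+W_k}. \tag{2}
$$

Set $p=\lceil10\Lambda\rceil$ and $J=1+\lceil\log_2T\rceil$. The cohort probabilities are $q_j=2^{-j}$ for $j<J$ and $q_J=2^{1-J}$. For a small enough universal constant $c_0$, put
$$
n_j=\lceil2q_jT\rceil+8dp^2,\qquad \alpha_j=\frac{c_0}{p^3\sqrt{n_j}} .
$$
We use the truncations $\bar Z=Z\,\mathbf 1\{\|Z\|^2\le dp\}$ and $[m]=m\,\mathbf 1\{\|m\|\le T\}$.

Cohort $j$ stores an estimate $m_j$, a perturbation shape $A_j$, and a sum of squares $Q_j$. It is *open* if it has had fewer than $n_j$ earlier patients, $\|A_j\|\le2$, and $\|Q_j\|\le5n_j$. These limits are safeguards that are reached with negligible probability.

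> **Algorithm 2: CIRA**
>
> Initialize $m_j=0$, $A_j=I$, and $Q_j=0$ for $j\le J$. Keep $m_{J+1}=0$. In each round $t$:
>
> 1. Draw a cohort $j=j_t$ from $(q_j)$ and draw $Z_t\sim\mathcal N(0,I)$.
> 2. Post $w_t=[m_{j+1}]+360A_jZ_t$ and observe $(x_t,y_t)$.
> 3. Toss a fair coin. If cohort $j$ is open, make the corresponding update.
>
> *Heads (response update).* With $X=A_j^\top A_j$, compute
> $$W=\frac{X^p}{\operatorname{tr}X^p}+\frac{e^{pQ_j/n_j}}{\operatorname{tr}e^{pQ_j/n_j}},\qquad S=\mathcal S_W(\bar Z_t,A_j^\top x_t).$$
> Set $A_j\leftarrow A_j(I+\alpha_jS)^{-1}$ and $Q_j\leftarrow Q_j+S^2$.
>
> *Tails (outcome update).* Set $m_j\leftarrow m_j+\alpha_jA_j\bar Z_t\,(y_t-\langle m_j,x_t\rangle)$.

The response update narrows the perturbation in directions where patients react to it. The matrix $W$ marks the directions in which $A_j$ or $Q_j$ is already large, as in matrix multiplicative weights (Tsuda et al. 2005), and (2) limits the noise entering those directions. Each round uses a constant number of $d\times d$ eigendecompositions and matrix products.

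### 3.2. Theoretical Performance Guarantees of CIRA

We begin with the response estimator. Its weighted second moment has no dimension factor.

**Lemma 3 (Symmetric Response).** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz, let $Z\sim\mathcal N(0,I)$, and let $W\succ0$. Then $H=\mathbb E[\bar Z\,\nabla f(Z)^\top]$ is symmetric, with $0\preceq H\preceq LI$. The matrix $S=\mathcal S_W(\bar Z,\nabla f(Z))$ satisfies*
$$
\mathbb ES=H,\qquad \operatorname{tr}S=\langle\bar Z,\nabla f(Z)\rangle,\qquad \|S\|^2\le2L^2dp,\qquad \mathbb E\operatorname{tr}(WS^2)\le L^2\operatorname{tr}W .
$$

The next lemma shows that the estimation error and the perturbation contract together.

**Lemma 4 (Stable Matrix Products).** *There is a universal $c_1>0$ with the following property. Let $D_1,\dots,D_\ell$, with $\ell\le T$, be symmetric $d\times d$ martingale differences. If $\|\sum_tD_t^2\|^{1/2}\le c_1p^{-3}$ almost surely, then*
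$$
\big(\mathbb E\|(I+D_\ell)\cdots(I+D_1)\|^p\big)^{1/p}\le2e .
$$

Together, the two lemmas show that each cohort performs both tasks identified after Lemma 1. Write $A_{t,j}$ and $m_{t,j}$ for the values at the start of round $t$.

**Proposition 1 (Cohort Guarantee).** *For a fixed population with exact responses, each cohort $j$ has the following properties.*

*(a) Its perturbations satisfy*
$$
\mathbb E\sum_{t:\,j_t=j}\langle A_{t,j}Z_t,x_t\rangle\le Cd\Lambda^4\sqrt{n_j}.
$$

*(b) Let $\phi\ge0$ be deterministic, convex, and 2-Lipschitz, with $\phi(0)=0$. Let $G\sim\mathcal N(0,I)$ be independent of everything else. For every $t$ and either sign,*
$$
\mathbb E\phi\big(\pm2([m_{t,j}]-\theta^\star)\big)\le\mathbb E\phi(180A_{t,j}G)+Cd/T .
$$

When we average (1) over the cohort label, the error inherited from each cohort is canceled by that cohort's own perturbation term. This gives our main result.

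**Theorem 2 (Regret of CIRA).** *For every fixed population with exact responses,*
$$
\mathsf{Regret}(T)\le C\,d\sqrt T\,\Lambda^4 .
$$

The bound is uniform over menus, costs, and baselines. In particular, the baseline may be any bounded function of the patient's history, options, and preferences. The theorem does not assert that $\theta^\star$ is learned. If no patient can change a feature, its effect may be unidentifiable, but that effect then has no bearing on any decision.

### 3.3. Lower Bounds on Welfare Regret

**Theorem 3 (Lower Bounds).** *For every learner, each of the following holds for some $\theta^\star$ and some population with exact responses and zero costs.*

*(a) The regret is at least $cd\sqrt T$ on a fixed population with zero baselines.*

*(b) If $T\ge d^3$, the regret is at least $\frac3{64}d\sqrt T$ on a fixed population in which every menu has the form $\{0,\mathbf e_i\}$.*

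*(c) If $T\ge d^3$, the regret is at least $cd^{3/2}\sqrt{T/\Lambda}$ on an adaptive population with zero baselines.*

Part (a) is the classical linear bandit bound.

Part (b) isolates a cost of confounding. With zero baselines, its menus give $d$ separate two-armed problems, and posting upper confidence bounds yields regret $\widetilde O(\sqrt{dT})$. With confounding, the useful information can lie entirely in the outcomes of patients who decline. The learner does not see what they declined.

Part (c) plants an option along the posterior error, as Jin (2026) does for visible menus. It conceals that option with a small ball, as in oracle lower bounds for convex bodies (Brieden et al. 2001).

**Corollary 1 (Minimax Rates).** *With exact responses, the minimax regret is:*

1. *$\widetilde\Theta(d\sqrt T)$ for fixed populations and $T\ge d^2$;*
2. *$\widetilde\Theta(d^{3/2}\sqrt T)$ for adaptive populations and $T\ge d^3$;*
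3. *$\widetilde\Theta(Kd_0\sqrt T)$ for fixed populations whose plans have the form $\mathbf e_a\otimes z$, with $a\le K$ and $z\in\mathbb R^{d_0}$, when $T\ge(Kd_0)^3$.*

The corollary combines Theorems 1–3. For its last item, note that $0$ and all coordinate vectors have the required form.

## 4. Recourse Bandits with Unrecorded Adherence

Our algorithms observe the features that each patient adopts. This observation is necessary even without confounding.

**Proposition 2 (Outcomes Alone Do Not Suffice).** *Let $d\ge2$, and suppose the learner observes $y_t$ but not $x_t$. For every learner there are a parameter and a population of identical, exactly optimizing patients, with no costs, baselines, or noise, such that*
$$
\mathsf{Regret}(T)\ge T\,(1-Te^{-d/4}).
$$

A care program in this model can therefore do without eliciting patients' options or preferences, but it needs to record what they did.

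## 5. Conclusion and Future Work

For linear outcomes and a fixed population of optimizing patients, private menus, private costs, and additive confounding leave the worst-case regret at $\widetilde\Theta(d\sqrt T)$. They do remove the savings that separate treatment parameters otherwise provide. An adaptive population costs a further factor $\sqrt d$.

Several questions remain. Our outcome model excludes nonlinear links and selection on individual treatment effects. Theorem 2 uses exact optimization through the symmetry in Lemma 3, and we do not know whether its rate survives arbitrary response errors. We also take it as given that patients act on the posted score. Finally, our constants and logarithms are not optimized, and we have not evaluated the algorithms empirically.

## Appendix A. Proofs in Section 2

Write $\|Y\|_r=(\mathbb E\|Y\|^r)^{1/r}$ and $\nu_t=b_t+\xi_t$. We use three standard facts.

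- **(F1)** For $r\ge2$ and Euclidean martingale differences $Y_i$, we have $\|\sum_iY_i\|_r^2\le(r-1)\sum_i\|Y_i\|_r^2$ (see Ricard and Xu 2016).
- **(F2)** For $r\ge3$, the conditional $L_r$ norm of $\nu_t$ is at most $1+\sqrt{2r}\le2\sqrt r$. That of a standard normal variable is at most $\sqrt r$.
- **(F3)** If $\|Y\|_r\le R/e$, then $\mathbb E(\|Y\|-R)_+\le\mathbb E\|Y\|^r/R^{r-1}\le Re^{-r}$.

### A.1. Proof of Lemma 1

For $x\in\mathcal X_t$, let $\Delta(x)=h_t(\theta^\star)-\langle\theta^\star,x\rangle+c_t(x)$. Then
$$
\phi_t(z)=\max_{x\in\mathcal X_t}\{\langle z,x-x_t^\star\rangle-\Delta(x)\},
$$
which gives the listed properties. The definition of $\eta_t$ and this formula give
$$
\langle e+g,x_t-x_t^\star\rangle-\Delta_t=\phi_t(e+g)-\eta_t,\qquad
\langle2e,x_t-x_t^\star\rangle-\Delta_t\le\phi_t(2e).
$$
Subtracting the second relation from twice the first yields
$$
\Delta_t+2\phi_t(e+g)\le2\langle g,x_t-x_t^\star\rangle+\phi_t(2e)+2\eta_t .
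$$
By convexity, $4\phi_t(g/2)\le2\phi_t(e+g)+2\phi_t(-e)\le2\phi_t(e+g)+\phi_t(-2e)$. This proves (1). **Q.E.D.**

### A.2. Proof of Lemma 2

Suppose all singular values of $M_t$ are at least $\lambda$. By interlacing, a rank-one update leaves at most one of them below $\lambda$. A repair moves that value into $[2\lambda,4\lambda]$ and preserves the others. This proves the first claim. It also shows that each repair at least doubles $|\det M|$ and that $\|M\|\le4\lambda+T$ at all times.

Put $\tau_t=\langle x_t,M_t^{-1}U_t\rangle$, so $|\tau_t|\le1/\lambda\le1/2$. Step 2 multiplies the determinant by $1+\tau_t$. Call the rounds between initializations an epoch. In an epoch with $N'$ repairs,
$$
\sum_t\log(1+\tau_t)+N'\log2\le d\log(4+T/\lambda)\le2d\Lambda .
$$
We have $\log(1+\tau_t)\ge\tau_t-\tau_t^2$ and $\sum_t\tau_t^2\le T/\lambda^2=d/4$. The epoch therefore contributes at most $3d\Lambda-N'\log2$ to $\sum_t\tau_t$. This is negative when $N'=N$, which holds in every epoch except possibly the last. **Q.E.D.**

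### A.3. Proof of Theorem 1

**Lemma 5.** *Let $\psi\ge0$ be convex with $\psi(0)=0$. Let $Y$ be standard Gaussian or uniform on the sphere of radius $\sqrt d$. Then $\psi(z)\le\mathbb E\psi(3Y)$ whenever $\|z\|\le1$.*

*Proof.* The function $\psi$ is nondecreasing along rays, so assume $\|z\|=1$. The event $B=\{\langle Y,z\rangle>0\}$ has probability $1/2$. We have $\mathbb E[Y\mid B]=az$, where $a=\mathbb E|Y_1|\ge\sqrt{2/\pi}>2/3$. Jensen's inequality gives
$$
\psi(z)\le\tfrac12\psi(3az)\le\tfrac12\mathbb E[\psi(3Y)\mid B]\le\mathbb E\psi(3Y).\qquad\square
$$

**Step 1: The residual.** Let $\zeta_t=v_t-M_t\theta^\star$. Then
$$
\zeta_t=-\lambda\theta^\star+\sum_sU_s\nu_s-3\lambda\sum_k\varepsilon_ka_k\langle a'_k,\theta^\star\rangle,
$$
where the sums run over the earlier rounds and repairs of the current epoch.

The terms $U_s\nu_s$ are martingale differences, because $b_s$ is determined before $U_s$ is drawn. Number the repairs over the whole run, using zero terms for repairs that never occur. These terms are also martingale differences, because each sign is drawn after its singular vectors are determined.

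Take $r=4\Lambda$. By (F1) and (F2), the first sum over any fixed interval has $L_r$ norm at most $8\Lambda\sqrt T$. The second term, over any fixed interval of at most $N$ repairs, has $L_r$ norm at most $3\lambda\sqrt{rN}\le30\Lambda\sqrt T$. There are at most $T^2$ intervals of each kind, and $T^{2/r}\le\sqrt e$. Hence $\|\zeta_t\|_r\le65\Lambda\sqrt T$. With $\rho=200\Lambda\sqrt T$, (F3) gives
$$
\mathbb E(\|\zeta_t\|-\rho)_+\le\rho T^{-4}.
$$

**Step 2: The regret.** We apply (1) with $e=M_t^{-1}\zeta_t$ and $g=\beta M_t^{-1}U_t$. Note that $\beta=12\rho\sqrt d$.

Condition on everything before $U_t$, including patient $t$'s attributes. Project $\zeta_t$ onto the ball of radius $\rho$, and apply Lemma 5 to $\psi(z)=\phi_t(\pm2\rho M_t^{-1}z)$. Since $\phi_t$ is 2-Lipschitz,
$$
\phi_t(\pm2e)\le\mathbb E_{U_t}\phi_t(g/2)+4(\|\zeta_t\|-\rho)_+/\lambda .
$$
Also $\mathbb E_{U_t}\langle g,x_t^\star\rangle=0$. Summing (1) and using Lemma 2, we obtain
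$$
\mathsf{Regret}(T)\le6\beta d\Lambda+4\rho+2\,\mathbb E\sum_t\eta_t .\qquad\textbf{Q.E.D.}
$$

## Appendix B. Proofs in Section 3

### B.1. Proof of Lemma 3

Let $\varphi$ be the standard Gaussian density, and let $\varphi_0$ be its value at radius $\sqrt{dp}$. The function $\psi=(\varphi-\varphi_0)_+$ is nonnegative, Lipschitz, and compactly supported. Its gradient is $-\bar z\varphi(z)$ almost everywhere. For smooth $f$, integration by parts gives
$$
H=-\int\nabla\psi\,\nabla f^\top=\int\psi\,\nabla^2f,
$$
which is symmetric and positive semidefinite. Mollification and dominated convergence extend this conclusion to every convex Lipschitz $f$. For unit vectors $a,a'$, we have $a^\top Ha'\le L\,\mathbb E|\langle a,Z\rangle|\le L$.

Taking expectations in the equation defining $S$ gives $W(\mathbb ES)+(\mathbb ES)W=WH+HW$. Uniqueness implies $\mathbb ES=H$.

Now write $z=\bar Z$ and $x=\nabla f(Z)$. Formula (2) gives $S_{ii}=z_ix_i$, which proves the trace identity. It also expresses $S_{ik}$ as a convex combination of $z_ix_k$ and $z_kx_i$. Hence $\sum_{i,k}S_{ik}^2\le2\|z\|^2\|x\|^2\le2L^2dp$. Finally, convexity of the square gives
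$$
\operatorname{tr}(WS^2)=\frac12\sum_{i,k}(W_i+W_k)S_{ik}^2\le\sum_{i,k}W_iz_i^2x_k^2\le L^2Z^\top WZ .
$$
Taking expectations completes the proof. **Q.E.D.**

### B.2. Proof of Lemma 4

Huang et al. (2022) bound products in terms of the sum of the squared norms of the increments. To use only the norm of the sum of squares, we apply a dyadic decomposition of Rademacher–Menshov type. The resulting estimate is related to the matrix Carleson embedding (Nazarov et al. 2002).

For a random matrix $Y$ and a sequence $(Y_t)$, define
$$
|Y|_p=\Big(\tfrac1d\,\mathbb E\operatorname{tr}(Y^\top Y)^{p/2}\Big)^{1/p},\quad
\operatorname{Col}(Y_t)=\Big|\big(\textstyle\sum_tY_t^\top Y_t\big)^{1/2}\Big|_p,\quad
\operatorname{Row}(Y_t)=\operatorname{Col}(Y_t^\top).
$$
These are norms. The noncommutative Burkholder–Gundy inequalities state that, for martingale differences and $p\ge2$,
$$
\frac1{Cp}\max\{\operatorname{Col}(Y_t),\operatorname{Row}(Y_t)\}\le\Big|\sum_tY_t\Big|_p\le Cp\max\{\operatorname{Col}(Y_t),\operatorname{Row}(Y_t)\}. \tag{3}
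$$
They are due to Pisier and Xu (1997). For the order of the constants, see Randrianantoanina (2002) and Junge and Xu (2005).

Let $\sigma=c_1p^{-3}$, $\Phi_0=I$, and $\Phi_t=(I+D_t)\Phi_{t-1}$. This is a bounded martingale with differences $D_t\Phi_{t-1}$. Put $\Gamma=|\Phi_\ell|_p$. Since $d^{1/p}\le e$, we have $\|\Phi_\ell\|_p\le e\Gamma$, so it suffices to prove $\Gamma\le2$.

**Row norm.** We have $\sum_tD_t\Phi_{t-1}\Phi_{t-1}^\top D_t\preceq\sigma^2\max_t\|\Phi_t\|^2I$. Doob's inequality gives
$$
\operatorname{Row}(D_t\Phi_{t-1})\le2e\sigma\Gamma .
$$

**Column norm.** Let $\kappa=\lceil\log_2T\rceil\le p$ and $\pi_k(s)=2^k\lfloor s/2^k\rfloor$. For $0\le s<\ell$,
$$
\Phi_s=I+\sum_{k=0}^{\kappa-1}E_k(s),\qquad E_k(s)=\Phi_{\pi_k(s)}-\Phi_{\pi_{k+1}(s)} .
$$
Each $E_k(s)$ is either zero or the block increment $B_{k,i}=\Phi_{i2^k}-\Phi_{(i-1)2^k}$ with $i=\lfloor s/2^k\rfloor$. Grouping the terms by $i$ gives
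$$
\sum_tE_k(t-1)^\top D_t^2E_k(t-1)\preceq\sigma^2\sum_{1\le i\le\ell/2^k}B_{k,i}^\top B_{k,i}.
$$
For fixed $k$, the $B_{k,i}$ are martingale differences whose sum has $|\cdot|_p$ norm at most $\Gamma+1$. The left inequality in (3) and the triangle inequality therefore give
$$
\operatorname{Col}(D_t\Phi_{t-1})\le\sigma+C\kappa p\sigma(\Gamma+1).
$$

The right inequality in (3) now yields $\Gamma\le1+Cp^3\sigma(\Gamma+1)$. For small $c_1$, this implies $\Gamma\le2$. **Q.E.D.**

### B.3. Proof of Proposition 1

Fix cohort $j$ and omit its index. Let $\mathcal F_t$ be the history before round $t$. Let $\mathcal R$ and $\mathcal O$ be the rounds in which the cohort makes response and outcome updates, respectively. Together they contain at most $n$ rounds. Write $\tilde x_t=A_t^\top x_t$ and $M_t=A_t^{-1}$.

If the cohort is open, the function
$$
f_t(z)=\tfrac1{360}\,h_t\big([m_{t,j+1}]+360A_tz\big)
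$$
is $\mathcal F_t$-measurable, convex, and 2-Lipschitz. An exact response is a subgradient of $h_t$, and the score has a density. Thus $\tilde x_t=\nabla f_t(Z_t)$ almost surely when $j_t=j$. Let $H_t$ be the matrix that Lemma 3 associates with $f_t$. Conditional on $\mathcal F_t$ and $t\in\mathcal R$, that lemma gives
$$
\mathbb ES_t=H_t,\qquad0\preceq H_t\preceq2I,\qquad\mathbb E\operatorname{tr}(W_tS_t^2)\le8,\qquad\|S_t\|^2\le8dp\le n/p. \tag{4}
$$
For small $c_0$, we have $\|\alpha S_t\|\le1/(4p)$. By induction, $A_t$ is therefore invertible, and at all times
$$
\|A_t\|\le3,\qquad\|Q_t\|\le6n. \tag{5}
$$

**Step 1: The cohort stays open with probability at least $1-T^{-2}$.** A closed cohort stays closed, so it suffices to check the three limits at time $T+1$.

The number of its patients is binomial. It reaches $n$ with probability at most $e^{(e-1)qT-n}\le e^{-p}$.

For $Q$, we use the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric matrices. Since $e^u\le1+2u$ on $[0,1]$, a response update multiplies $\operatorname{tr}e^{pQ/n}$ by at most $1+(2p/n)\operatorname{tr}(W_tS_t^2)$. Such an update has conditional probability at most $q/2$. By (4),
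$$
\mathbb E\operatorname{tr}e^{pQ_{T+1}/n}\le d(1+8qp/n)^T\le de^{4p}.
$$
Hence $\mathbb P(\|Q_{T+1}\|>5n)\le de^{-p}$.

For $A$, a response update replaces $X=A^\top A$ by $BXB$, where $B=(I+\alpha S_t)^{-1}$. The Lieb–Thirring inequality for positive matrices states that $\operatorname{tr}(BXB)^p\le\operatorname{tr}(X^pB^{2p})$. See Bhatia (1997, Chapter IX) for both trace inequalities. Taylor's theorem gives $(1+u)^{-2p}\le1-2pu+4p^2u^2$ for $|u|\le1/(4p)$ and $p\ge10$. Therefore
$$
\operatorname{tr}(BXB)^p\le\operatorname{tr}X^p-2p\alpha\operatorname{tr}(X^pS_t)+4p^2\alpha^2(\operatorname{tr}X^p)\operatorname{tr}(W_tS_t^2).
$$
The linear term has nonpositive conditional mean by (4). It follows that
$$
\mathbb E\operatorname{tr}X_{T+1}^p\le d(1+16qp^2\alpha^2)^T\le ed,
$$
and $\mathbb P(\|A_{T+1}\|>2)\le ed\,4^{-p}$. The three probabilities sum to at most $T^{-2}$.

**Step 2: Transition matrices.** Define
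$$
D_t=\begin{cases}\alpha S_t,&t\in\mathcal R,\\-\alpha H_t,&t\in\mathcal O,\\0,&\text{otherwise},\end{cases}
\qquad \Phi_{s,t}=(I+D_{t-1})\cdots(I+D_s),
$$
with $\Phi_{t,t}=I$. The coin is fair, so $\mathbb E[D_t\mid\mathcal F_t]=0$. By (4) and (5), $\|\sum_tD_t^2\|\le10\alpha^2n=10c_0^2p^{-6}$. Lemma 4 gives
$$
\|\Phi_{s,t}\|_p\le2e\qquad(1\le s\le t\le T+1). \tag{6}
$$
Let $\mathcal E$ be the event that all these matrices have norm at most $15$. Since $15>2e^2$, Markov's inequality and a union bound give $\mathbb P(\mathcal E^c)\le T^2e^{-p}\le T^{-8}$.

**Step 3: Proof of (a).** In every round,
$$
M_{t+1}=(I+D_t)M_t+\mathbf 1\{t\in\mathcal O\}\,\alpha H_tM_t .
$$
The matrix $H_tM_t=\mathbb E[\bar Z_tx_t^\top\mid\mathcal F_t,j_t=j]$ has norm at most $1$. Unrolling the recursion and using (6), we obtain $\mathbb E\|M_{T+1}\|\le2e(1+T)$. Jensen's inequality then gives $\mathbb E\log\det M_{T+1}\le3d\Lambda$.

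On the other hand, the trace identity in Lemma 3 gives
$$
\log\det M_{T+1}=\sum_{t\in\mathcal R}\log\det(I+\alpha S_t)\ge\alpha\sum_{t\in\mathcal R}\langle\bar Z_t,\tilde x_t\rangle-\alpha^2\operatorname{tr}Q_{T+1}.
$$
By (5), $\alpha^2\operatorname{tr}Q_{T+1}\le d$. Thus
$$
\mathbb E\sum_{t\in\mathcal R}\langle\bar Z_t,\tilde x_t\rangle\le4d\Lambda/\alpha .
$$
The sum over $\mathcal O$ has the same expectation, because the coin is tossed after $x_t$ is chosen.

Two small terms remain. First, $\mathbb P(\|Z\|^2>dp)\le(\sqrt2e^{-p/4})^d\le T^{-5/2}$, so $\mathbb E\|Z-\bar Z\|\le1/T$. Replacing $\bar Z_t$ by $Z_t$ therefore costs at most $2$. Second, the rounds after closure contribute at most $3\sqrt d\,T\cdot T^{-2}\le3$. The total is at most $8d\Lambda/\alpha+5\le Cd\Lambda^4\sqrt n$.

**Step 4: Moments of the estimation error.** Let $\mathcal D$ be generated by:

- all cohort labels and coins;
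- the pairs $(Z_t,\omega_t)$ with $j_t>j$;
- the vectors $Z_t$ in the heads rounds of cohort $j$.

Cohorts with larger indices never use the data of cohort $j$, and its response updates never use $m_t$. Since the population is fixed, the sequences $m_{t,j+1},A_t,Q_t,H_t,D_t$, the set $\mathcal O$, and the event $\mathcal E$ are all $\mathcal D$-measurable. Given $\mathcal D$, the pairs $(Z_s,\omega_s)$ for $s\in\mathcal O$ are independent and have their original laws. Moreover, $x_s$ is then a function of $Z_s$ alone.

Until the last paragraph of the proof, condition on $\mathcal D$ and assume $\mathcal E$. Write $\mathbb E_s$ for expectation given also the pairs from outcome rounds before $s$. Put
$$
u_t=M_t(m_t-\theta^\star),\qquad r_s=y_s-\langle m_s,x_s\rangle=\nu_s-\langle\tilde x_s,u_s\rangle .
$$
The baseline $b_s$ is fixed, $\bar Z_s$ is centered, and $\xi_s$ is conditionally centered. Hence $\mathbb E_s[\bar Z_sr_s]=-H_su_s$. Let $\epsilon_s=\bar Z_sr_s-\mathbb E_s[\bar Z_sr_s]$. Both kinds of update then take the form $u_{s+1}=(I+D_s)u_s+\mathbf 1\{s\in\mathcal O\}\alpha\epsilon_s$, so
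$$
u_t=-\Phi_{1,t}\theta^\star+\alpha\sum_{s\in\mathcal O,\,s<t}\Phi_{s+1,t}\,\epsilon_s. \tag{7}
$$

We claim that
$$
\|\langle a,u_t\rangle\|_p\le16\qquad\text{for all }t\text{ and all unit vectors }a. \tag{8}
$$
Suppose this holds before time $t$, and let $s<t$ belong to $\mathcal O$. The vector $u_s$ is independent of $Z_s$, which determines $\tilde x_s$. By (F2),
$$
\big(\mathbb E[|r_s|^p\mid Z_s]\big)^{1/p}\le2\sqrt p+32\le13\sqrt p. \tag{9}
$$
Consequently $\|\langle a,\Phi_{s+1,t}\epsilon_s\rangle\|_p\le2\cdot15\sqrt p\cdot13\sqrt p=390p$. Applying (F1) to (7) gives
$$
\|\langle a,u_t\rangle\|_p\le15+390p\,\alpha\sqrt{pn}\le16
$$
for small $c_0$. This proves (8) and (9) by induction.

**Step 5: Proof of (b).** Let $R=13e\sqrt p$, and let $r'_s$ be $r_s$ clipped to $[-R,R]$. Put $\epsilon'_s=\bar Z_sr'_s-\mathbb E_s[\bar Z_sr'_s]$. Split (7) as $u_t=u^{(0)}+u^{(1)}+u^{(2)}$, where
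$$
u^{(0)}=-\Phi_{1,t}\theta^\star,\qquad u^{(1)}=\alpha\sum_{s\in\mathcal O,\,s<t}\Phi_{s+1,t}\,\epsilon'_s .
$$
Then $\|u^{(0)}\|\le15$. By (9) and (F3), $\mathbb E\|u^{(2)}\|\le30\alpha T\sqrt{dp}\,Re^{-p}\le C/T$.

We compare $u^{(1)}$ with a Gaussian vector. Write $\bar Z_sr'_s=\varrho_sZ_s$, where $|\varrho_s|\le R$. For a convex Lipschitz function $F$ and an independent fair sign $\varepsilon$,
$$
\mathbb E_sF(\epsilon'_s)\le\mathbb E_sF(2\varepsilon\varrho_sZ_s)\le\mathbb E_sF(2R\varepsilon Z_s)=\mathbb EF(2RG).
$$
The first inequality is symmetrization. The second holds because $\varrho\mapsto F(2\varrho z)+F(-2\varrho z)$ is even and convex for every $z$.

The matrices $\Phi_{s+1,t}$ are deterministic under our conditioning. We can therefore replace the $\epsilon'_s$ by independent copies of $2RG$, starting from the last, without decreasing the expectation of a convex Lipschitz function of $u^{(1)}$. The resulting centered Gaussian vector has covariance at most $900R^2\alpha^2nI\preceq I$, for small $c_0$. Hence $\mathbb EF(u^{(1)})\le\mathbb EF(G)$.

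This comparison and Lemma 5 give
$$
\begin{aligned}
\mathbb E\phi(\pm2A_tu_t)
&\le\tfrac12\phi(\pm4A_tu^{(0)})+\tfrac12\mathbb E\phi(\pm4A_tu^{(1)})+C/T\\
&\le\tfrac12\mathbb E\phi(180A_tG)+\tfrac12\mathbb E\phi(4A_tG)+C/T\\
&\le\mathbb E\phi(180A_tG)+C/T .
\end{aligned}
$$
Here $A_tu_t=m_t-\theta^\star$. By (5) and (8), $\mathbb E\|m_t\|^2\le Cd$, so $\mathbb E\|m_t-[m_t]\|\le Cd/T$. This proves (b) conditionally on $\mathcal D$, on the event $\mathcal E$.

Finally, $\phi(\pm2([m_t]-\theta^\star))\le4(T+1)$ always, and $\mathbb P(\mathcal E^c)\le T^{-8}$. Since $\phi\ge0$, averaging over $\mathcal D$ completes the proof. **Q.E.D.**

### B.4. Proof of Theorem 2

For a fixed population, $\phi_t$ and $x_t^\star$ are deterministic. Put $\Gamma_{t,j}=\mathbb E\phi_t(180A_{t,j}G)\ge0$. When $j_t=j$, apply (1) with
$$
e=[m_{t,j+1}]-\theta^\star,\qquad g=g_t=360A_{t,j}Z_t .
$$
The pair $(j_t,Z_t)$ is independent of the past, and $\mathbb E\langle g_t,x_t^\star\rangle=0$. For $j<J$, Proposition 1(b) bounds the two error terms. For $j=J$, we have $e=-\theta^\star$, so their sum is at most $8$. Thus
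$$
\mathbb E\Delta_t+4\sum_{j=1}^Jq_j\Gamma_{t,j}\le2\,\mathbb E\langle g_t,x_t\rangle+2\sum_{j=1}^{J-1}q_j\Gamma_{t,j+1}+8q_J+\frac{Cd}T .
$$
Since $q_j\le2q_{j+1}$, the sum on the left absorbs the sum on the right. Also $q_J\le1/T$. Summing over $t$ and applying Proposition 1(a), we obtain
$$
\mathsf{Regret}(T)\le Cd\Lambda^4\sum_{j=1}^J\sqrt{n_j}+Cd .
$$
Because $J\le p$ and $d\le\sqrt T$,
$$
\sum_j\sqrt{n_j}\le C\sqrt T+3Jp\sqrt d\le C\sqrt T+3p^2T^{1/4}\le C\sqrt T.\qquad\textbf{Q.E.D.}
$$

### B.5. Proof of Theorem 3

**Part (a).** Let every menu be the unit ball, with standard Gaussian noise. Any learner then induces a linear bandit policy. Theorem 24.2 of Lattimore and Szepesvári (2020) states that, for $d\le2T$, every policy has regret at least $d\sqrt T/(16\sqrt3)$ at some parameter of squared norm $d^2/(48T)$. That parameter is admissible because $T\ge d^2$.

**Part (b).** Let $\delta=d/(8\sqrt T)$, and draw $\theta^\star$ uniformly from $\{\pm\delta\}^d$. Then $\delta\le\|\theta^\star\|\le1/8$. Draw independent uniform types $i_t\in\{1,\dots,d\}$, and set
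$$
\mathcal X_t=\{0,\mathbf e_{i_t}\},\qquad b_t=-\theta^\star_{i_t}.
$$
Let $y_t\in\{-1,1\}$ have mean $\langle\theta^\star,x_t\rangle+b_t$. The noise is 1-sub-Gaussian. Break ties in favor of $0$.

Given the score, let $B_t=\{i:w_{t,i}\le0\}$ and $k=|B_t|$. A patient whose type is outside $B_t$ adopts $\mathbf e_{i_t}$ and produces a fair sign. With probability $k/d$, the learner instead sees $x_t=0$ and an outcome with mean $-k^{-1}\sum_{i\in B_t}\theta_i^\star$. Flipping $\theta^\star_i$ changes this mean by $2\delta/k$ if $i\in B_t$, and changes nothing otherwise.

Sign variables with means $a,a'\in[-1/8,1/8]$ have KL divergence at most $2(a-a')^2$. Let $P_\theta$ be the law of the learner's history, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. The chain rule gives
$$
\sum_{i=1}^d\mathrm{KL}(P_\theta,P_{\theta^{(i)}})\le\mathbb E_\theta\sum_{t=1}^T\sum_{i\in B_t}\frac{|B_t|}d\cdot\frac{8\delta^2}{|B_t|^2}\le\frac{8T\delta^2}d=\frac d8 .
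$$
By the Pinsker and Jensen inequalities, the total variation distance averaged over $i$ is at most $1/4$.

The events that type $i$ makes the wrong choice under $\theta$ and under $\theta^{(i)}$ are complementary. Averaged over $\theta$ and $i$, the error probability in each round is therefore at least $3/8$. Each error costs $\delta$, so the average regret is at least $3T\delta/8=3d\sqrt T/64$. Some realization of the parameter and the types has at least this regret.

**Part (c).** If $d<1024\Lambda$, the claim follows from (a). Otherwise, put
$$
r=\sqrt{\Lambda/d}\le\frac1{32},\qquad s=\frac d{4\sqrt{T\Lambda}} .
$$
Draw $\theta^\star\sim\mathcal N(0,s^2I)$ and use standard Gaussian noise.

First consider a reference experiment in which every menu is the ball of radius $r$, and a zero score leads to the plan $0$. The posterior before round $t$ is $\mathcal N(\mu_t,P_t)$, where
$$
P_t^{-1}=s^{-2}I+\sum_{k<t}x_kx_k^\top,\qquad\mu_t=P_t\sum_{k<t}x_ky_k .
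$$
We have $P_t\preceq s^2I$ and $\operatorname{tr}P_t^{-1}\le d/s^2+Tr^2\le2d/s^2$. Hence $\operatorname{tr}P_t\ge s^2d/2$. Define
$$
x_t^\circ=\frac{\theta^\star-\mu_t}{4s\sqrt d},\qquad\text{so that}\qquad\mathbb E\langle\theta^\star,x_t^\circ\rangle=\frac{\mathbb E\operatorname{tr}P_t}{4s\sqrt d}\ge\frac{s\sqrt d}8 .
$$

In the actual experiment, compute $x_t^\circ$ from the history by the same formulas and add it to the menu whenever $\|x_t^\circ\|\le1$. Break ties in favor of the reference plan. This is an adaptive population.

In the reference experiment, let $\mathcal B$ be the event that $\|\theta^\star\|>4s\sqrt d$, or that some round has $\|x_t^\circ\|>1$ or $\langle w_t,x_t^\circ\rangle>r\|w_t\|$. Given the history and $w_t$, the vector $x_t^\circ$ is centered Gaussian with covariance at most $I/(16d)$. Since $\mathbb P(\chi_d^2>16d)\le e^{-3d}$,
$$
\mathbb P(\mathcal B)\le(T+1)e^{-3d}+Te^{-8\Lambda}\le\frac1{192}.
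$$
Outside $\mathcal B$, the two experiments coincide when run with the same randomness, and $\|\theta^\star\|\le4s\sqrt d\le1$. Hölder's inequality and Gaussian fourth moments give
$$
\mathbb E\big[\mathbf 1_{\mathcal B}|\langle\theta^\star,x_t^\circ\rangle|\big]\le\mathbb P(\mathcal B)^{1/2}\,\frac{\sqrt3\,s\sqrt d}4\le\frac{s\sqrt d}{32}.
$$
Regret is nonnegative, so the regret in the actual experiment satisfies
$$
\mathbb E\big[\mathbf 1\{\|\theta^\star\|\le1\}\Delta_t\big]\ge\mathbb E\big[\mathbf 1_{\mathcal B^c}(\langle\theta^\star,x_t^\circ\rangle-r\|\theta^\star\|)\big]\ge s\sqrt d\Big(\frac18-\frac1{32}-\frac1{32}\Big).
$$
Summing over $t$ shows that some admissible parameter has regret at least $d^{3/2}\sqrt{T/\Lambda}/64$. **Q.E.D.**

## Appendix C. Proof in Section 4

### C.1. Proof of Proposition 2

Draw $\theta^\star$ uniformly from the unit sphere. Give every patient the menu
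$$
\{\theta^\star\}\cup\{x:\|x\|\le1,\ \langle x,\theta^\star\rangle=0\},
$$
and break ties against $\theta^\star$. The patient adopts $\theta^\star$ only if $\langle w_t,\theta^\star\rangle>\|w_t\|/\sqrt2$. Otherwise the outcome is $0$ and the regret is $1$.

Consider the scores that the learner would post if all outcomes were zero. They are independent of $\theta^\star$. For a unit vector $a$, the spherical cap bound gives $\mathbb P(\langle a,\theta^\star\rangle>1/\sqrt2)\le e^{-d/4}$. With probability at least $1-Te^{-d/4}$, none of these scores leads a patient to adopt $\theta^\star$. They are then the scores actually posted, and the regret is $T$. Averaging over $\theta^\star$ proves the claim. **Q.E.D.**
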